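\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,geometry,amsmath,amsfonts,amssymb,url}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Short proofs of two theorems on ergodicity coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a square complex matrix with distinct eigenvalues $\lambda_1,\dots,\lambda_s$, listed by nonincreasing modulus, and let the columns of $W_t$ span the Jordan space of the first $t<s$ of them. Tudisco proved that, for every vector norm, the ergodicity coefficient $\phi_{\|\,\|}$ satisfies $\phi_{\|\,\|}(W_t,A^k)^{1/k}\to|\lambda_{t+1}|$. We derive this from the Cayley--Hamilton theorem by an induction whose step is one triangle inequality. No canonical form, submultiplicativity or spectral radius formula is used. We also give a short proof, without series, of his theorem that the stationary vector of a column stochastic matrix with a positive row solves a nonsingular M-matrix system defined through the coefficient $\tau_{n-1}$.
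\end{abstract}

\section{Introduction}
The speed at which a finite Markov chain forgets its initial state is governed by the subdominant eigenvalues of its transition matrix. An ergodicity coefficient bounds those eigenvalues without computing them. The bound may be poor for the matrix itself, and one then asks whether it becomes exact along the powers of the matrix.

Rothblum and Tan \cite{RT} showed that it does, for irreducible nonnegative matrices and coefficients defined by a vector norm. Ipsen and Selee \cite[\S 7]{IS} studied a coefficient of this kind for complex matrices, written $\phi_{\|\,\|}$ below, and used it to bound eigenvalues beyond the second. Tudisco \cite[Thm.\ 2.4]{Tu} then obtained the formula
\begin{equation}\label{limit}
|\lambda_{t+1}|=\lim_{k\to\infty}\phi_{\|\,\|}(W_t,A^k)^{1/k}\,,
\end{equation}
where $\lambda_1,\dots,\lambda_s$ are the distinct eigenvalues of $A$ in order of nonincreasing modulus, $t<s$, and the columns of $W_t$ span the Jordan space of $\lambda_1,\dots,\lambda_t$. His proof goes through the Jordan canonical form. One can also reduce \eqref{limit} to Gelfand's formula $\rho(A)=\lim_k\|A^k\|^{1/k}$, as Marsli and Hall \cite[Thm.\ 2.15]{MH} do with a related limit for matrices with constant row sums. However, Gelfand's formula is the case $t=0$ of \eqref{limit}, so this leaves the essential estimate to be proved.

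In Section \ref{sec:limit} we prove \eqref{limit} directly. We take the partial products of linear factors that occur in Putzer's method \cite{Pu,La,EH}, keep only the factors belonging to $\lambda_{t+1},\dots,\lambda_s$, and bound the coefficient on all these products at once. The section ends with a comparison with earlier arguments.

Section \ref{sec:system} treats the other principal result of Tudisco's paper \cite[Thm.\ 3.6]{Tu}. It replaces the problem $Ax=x$, for a column stochastic matrix with a positive row, by a nonsingular linear system of Pagerank type. The original proof is already brief and the gain is smaller here: one inequality gives both nonsingularity and nonnegativity, and no Neumann series is needed.

\subsubsection*{Notation}
We write $\MM_n(\CC)$ for the complex $n\times n$ matrices, $\rho(A)$ for the spectral radius, $O$ for a zero matrix and $\one$ for the all-ones vector. Inequalities between real vectors or matrices are entrywise. The norm $\|\,\|$ on $\CC^n$ is arbitrary, and rows are measured by $\|x^*\|=\|x\|$.

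Besides the existence of eigenvectors, we use two facts of algebra. The first is the Cayley--Hamilton theorem: a matrix is annihilated by its characteristic polynomial. The second is that $\ker (fg)(A)=\ker f(A)+\ker g(A)$ for coprime polynomials $f,g$. Indeed, if $af+bg=1$, then any $v\in\ker(fg)(A)$ splits as $(bg)(A)v+(af)(A)v$, and the other inclusion is clear.

\section{The limit formula for complex matrices}\label{sec:limit}
\begin{definition}
For $X\in\MM_n(\CC)$ and a complex matrix $W$ with $n$ rows, set
$$\phi_{\|\,\|}(W,X)=\max\{\,\|x^*X\| : x\in\CC^n,\ \|x\|\le1,\ W^*x=0\,\}\,.$$
\end{definition}

Fix $A\in\MM_n(\CC)$, with distinct eigenvalues $\lambda_1,\dots,\lambda_s$ satisfying $|\lambda_1|\ge\dots\ge|\lambda_s|$, and fix $0\le t<s$. Let $m_i$ be the algebraic multiplicity of $\lambda_i$, and write
$$\det(zI-A)=p(z)\,(z-\mu_1)\cdots(z-\mu_d)\,,\qquad p(z)=\prod_{i\le t}(z-\lambda_i)^{m_i}\,.$$
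Thus $\mu_1,\dots,\mu_d$ are $\lambda_{t+1},\dots,\lambda_s$ repeated by multiplicity, and each has modulus at most $r=|\lambda_{t+1}|$. The Jordan space of $\lambda_1,\dots,\lambda_t$ is $\sum_{i\le t}\ker(A-\lambda_iI)^{m_i}=\ker p(A)$. Let $W_t$ be any matrix whose columns span it (a zero column if $t=0$), and abbreviate $\phi(X)=\phi_{\|\,\|}(W_t,X)$. As a maximum of seminorms, $\phi$ is a seminorm.

\begin{lemma}\label{upper}
For every $\eps>0$ there is a constant $C$ such that $\phi(A^k)\le C(r+\eps)^k$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Put $P_0=I$ and $P_j=(A-\mu_1I)\cdots(A-\mu_jI)$, and let $C=\max_{0\le j\le d}\eps^{-j}\phi(P_j)$. We show that
\begin{equation}\label{claim}
\phi(P_jA^k)\le C\eps^j(r+\eps)^k\qquad(0\le j\le d,\ k\ge0)\,;
\end{equation}
the lemma is the case $j=0$.

By Cayley--Hamilton $p(A)P_d=O$, so the columns of $P_d$ lie in the range of $W_t$. Hence $W_t^*x=0$ implies $x^*P_d=0$, and for $j=d$ the left side of \eqref{claim} vanishes for every $k$.

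For $j<d$ we use induction on $k$. The case $k=0$ holds by the choice of $C$. If \eqref{claim} holds for $k$ and all $j$, then $P_jA=\mu_{j+1}P_j+P_{j+1}$ gives
\begin{equation*}
\phi(P_jA^{k+1})\le r\,\phi(P_jA^k)+\phi(P_{j+1}A^k)\le C(r\eps^j+\eps^{j+1})(r+\eps)^k=C\eps^j(r+\eps)^{k+1}\,.\qedhere
\end{equation*}
\end{proof}

The opposite bound is the usual eigenvector argument \cite{RT,IS,Tu}.

\begin{lemma}\label{lower}
For all $k\ge0$ we have $\phi(A^k)\ge r^k$.
\end{lemma}
\begin{proof}
Choose $u$ with $u^*A=\lambda_{t+1}u^*$ and $\|u\|=1$. Then $0=u^*p(A)W_t=p(\lambda_{t+1})\,u^*W_t$ and $p(\lambda_{t+1})\ne0$. So $W_t^*u=0$, and $\phi(A^k)\ge\|u^*A^k\|=r^k$.
\end{proof}

\begin{theorem}[Tudisco]\label{main}
Let $A\in\MM_n(\CC)$ have distinct eigenvalues $\lambda_1,\dots,\lambda_s$, listed by nonincreasing modulus. Let $0\le t<s$, and let the columns of $W_t$ span the Jordan space of $\lambda_1,\dots,\lambda_t$. Then, for every norm on $\CC^n$,
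$$\lim_{k\to\infty}\phi_{\|\,\|}(W_t,A^k)^{1/k}=|\lambda_{t+1}|\,.$$
\end{theorem}
\begin{proof}
The lemmas give $r\le\phi(A^k)^{1/k}\le C^{1/k}(r+\eps)$. Let $k\to\infty$ and then $\eps\to0$.
\end{proof}

Defective eigenvalues, ties $|\lambda_t|=|\lambda_{t+1}|$ and the value $\lambda_{t+1}=0$ require no separate treatment.

\begin{remark}
Since $C$ is explicit, the proof also gives a rate. If $r>0$ and $k\ge1$, take $\eps=r/k$. As $\phi(P_d)=0$ and $(1+1/k)^k\le e$, we get
$$r^k\le\phi(A^k)\le e\,k^{d-1}r^k\max_{0\le j<d}r^{-j}\phi(P_j)\,,$$
so the error in \eqref{limit} is at most of order $(\log k)/k$. If $r=0$, then $P_d=A^d$ and $\phi(A^k)=0$ for $k\ge d$.
\end{remark}

\begin{remark}
The auxiliary bound \cite[Lemma 2.2]{Tu} allows a compact neighbourhood of the origin in place of the unit ball. The resulting maximum is still a seminorm vanishing on every $P_dA^k$, so the proof of Lemma \ref{upper} applies unchanged. The same holds if rows are measured in a different norm. In both cases the bound of Lemma \ref{lower} changes only by a positive constant factor, and the limit is the same.
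\end{remark}

\subsubsection*{Comparison with earlier arguments}
The arguments differ in the upper bound. In \cite{Tu} the matrix is put in Jordan form and the blocks of $\lambda_1,\dots,\lambda_t$ are discarded. The behaviour of powers of Jordan blocks then gives $x^*A^k/\mu^k\to0$ for each admissible $x$ and each $\mu>r$, and this convergence has to be made uniform in $x$. Lemma \ref{upper} needs neither the Jordan form nor the estimate for its blocks. Uniformity is automatic, because the induction is carried out on the maximum itself.

The other natural route observes that $\phi(A^k)$ is the operator norm of $(A^*)^k$ on the invariant subspace $\ker W_t^*$, identifies the spectrum of this restriction, and then proves Gelfand's formula. The textbook proof of that formula triangularizes the matrix and builds an adapted norm by a diagonal scaling \cite[\S 5.6]{HJ}. The shortest earlier proof we know is Bochi's \cite[\S 1]{Bo}, which also rests on Cayley--Hamilton. He bounds the coefficients of the characteristic polynomial to get $\|X^d\|\le(2^d-1)\rho(X)\|X\|^{d-1}$ in dimension $d$. He then obtains the existence of the limit from Fekete's lemma on submultiplicative sequences, and applies the inequality to $X^k$, using $\rho(X^k)=\rho(X)^k$. His second proof \cite{Bo2} also starts from Fekete's lemma. The induction \eqref{claim} replaces all these steps, including the passage to the restriction. Gelfand's formula for operator norms comes out as the case $t=0$.

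Both ingredients of the induction are classical. The products $P_j$ and their recurrence are those of Putzer \cite{Pu}; for matrix powers see LaSalle \cite{La} and Elaydi and Harris \cite{EH}. That method writes $A^k=\sum_jc_j(k)P_j$, using all the eigenvalues, and solves a triangular system of recurrences for the $c_j$. Estimating the solutions is a known way to obtain growth bounds without canonical forms (see \cite{Le} for the exponential). The weights $\eps^j$ correspond to the diagonal scaling in \cite[Lemma 5.6.10]{HJ}. Our simplification is to put these weights directly on the numbers $\phi(P_jA^k)$ and to stop once the factors outside $p$ are used up. No expansion of $A^k$ is then needed, and no recurrence has to be solved.

\section{Stochastic matrices with a positive row}\label{sec:system}
Now let $A$ be column stochastic, that is, $A\ge O$ and $\one^\T A=\one^\T$. Then $1$ is an eigenvalue and $\|Az\|_1\le\|z\|_1$ for all $z$. So $\rho(A)=1$, and the right dominant eigenvectors are the nonzero solutions of $Ax=x$. Put
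$$y_i=\min_j a_{ij}\,,\qquad \tau=\tau_{n-1}(A)=1-\one^\T y\,.$$
The vector $y\geq 0$ is nonzero exactly when $A$ has a positive row. Stationary vectors were computed under this kind of hypothesis by Golub and Seneta \cite{GS} and by Nesterov and Nemirovski \cite{NN}.

The matrix $A-y\one^\T$ is nonnegative with all column sums equal to $\tau$. It therefore equals $\tau B$ for a column stochastic $B$, which is arbitrary when $\tau=0$. We set
\begin{equation}\label{M}
M=I-\tau B=I-A+y\one^\T\,,\qquad\text{so that}\qquad \one^\T M=(1-\tau)\one^\T\,.
\end{equation}
The proof below checks that, for $y\neq0$, this matrix is monotone in the sense of Collatz \cite{Co}: $Mz\ge0$ implies $z\ge0$.

\begin{theorem}[Tudisco]\label{system}
Let $A$ be column stochastic, with $y$ and $M$ as above. Then $M$ is nonsingular if and only if $y\ne0$. In that case $M^{-1}\ge O$, and the nonnegative vector $M^{-1}y$ is the unique solution of $Ax=x$, $\one^\T x=1$.
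\end{theorem}
\begin{proof}
If $y=0$, then $\one^\T M=0$ and $M$ is singular. Let $y\ne0$, so that $\tau<1$. If $z\in\RR^n$ and $Mz\ge0$, then
$$(1-\tau)\|z\|_1\le\|z\|_1-\tau\|Bz\|_1\le\|Mz\|_1=\one^\T Mz=(1-\tau)\one^\T z\,,$$
which forces $z\ge0$. Applied to $\pm z$ with $Mz=0$, this shows that $M$ is nonsingular. Applied to the columns of $M^{-1}$, it shows that $M^{-1}\ge O$.

By \eqref{M}, summing the equations $Mx=y$ gives $\one^\T x=1$. Whenever $\one^\T x=1$, we have $Mx-y=x-Ax$. Hence $Mx=y$ holds if and only if $\one^\T x=1$ and $Ax=x$.
\end{proof}

This contains both directions of \cite[Thm.\ 3.6]{Tu}. The off-diagonal entries of $M$ are nonpositive, so for $y\ne0$ it is a nonsingular M-matrix.

The proof works for any $y\ge0$ with $A\ge y\one^\T$, on setting $\tau=1-\one^\T y$. For instance, let $G=cT+(1-c)\one v^\T$ be a Google matrix, with $T$ row stochastic, $v$ a probability vector and $0<c<1$. Taking $A=G^\T$ and $y=(1-c)v$ gives the familiar Pagerank system $(I-cT^\T)x=(1-c)v$.

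\end{document}
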